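# An Ordering-Independent Lower Bound on the Shift for Incomplete Cholesky Preconditioning of the Regularized Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preconditioned regularized conjugate gradient method of Bai and Zhang shifts a symmetric positive definite matrix so that its incomplete Cholesky factor exists. For every fixed level of fill and every sufficiently large $\omega$, we construct matrices with at most $\omega$ nonzeros per row on which no reordering removes the need for a large shift. In every ordering, the factor exists only if more than half of the diagonal entries reach a constant times $\omega^{\gamma}$ times the width of the spectrum. The constant and $\gamma>0$ depend only on the level. In particular, breakdown in all orderings occurs at condition numbers arbitrarily close to one. Without fill we obtain $\gamma=1/4$ and prove that this exponent is optimal. For large $\omega$ and condition number $\kappa\ge2$, the no-fill method with the best ordering and parameters then needs $\Theta(\omega^{1/4}\kappa)$ outer steps, in the worst case, to halve the energy norm of the error.

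*Key words:* Incomplete Cholesky factorization, Breakdown, Ordering, Regularization, Conjugate gradient method.

## 1. Introduction

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1}$$

where $A$ is *symmetric positive definite* (SPD) and has at most $\omega$ nonzeros in each row. We write $\kappa_2(A)$ for its condition number, $w(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$ for the width of its spectrum, and $A(\nu)=\nu I+A$. Arithmetic is exact throughout.

The *incomplete Cholesky* (IC) factorization exists for symmetric M-matrices [11], and more generally for symmetric H-matrices with positive diagonal [8]. For other SPD matrices it may break down [6]. The usual remedies are to shift the whole diagonal [8, 7, 15] or to modify individual diagonal entries [6, 1]. Any shift $\nu\ge\frac12\omega^{1/2}w(A)$ makes $A(\nu)$ strictly diagonally dominant and is therefore sufficient; see [7] for bounds of this type. One may also reorder the unknowns, which strongly affects the factorization [3]. For instance, Kershaw's $4\times4$ example [6] breaks down in its given ordering but not in the red-black ordering.

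Bai and Zhang [2] made the shift part of the solver. Their *preconditioned regularized conjugate gradient* (PRCG) method solves a sequence of systems with matrix $A(\nu)$ by inner *conjugate gradient* (CG) iterations. They propose to take $\nu$ large enough for $A(\nu)$ to have a stable and accurate IC factor. The outer contraction factor is $\nu/(\nu+\lambda_{\min}(A))$, so the efficiency of this proposal depends on how small such a shift can be made.

Our main result, Theorem 3.1, is a lower bound that holds simultaneously for all orderings and all diagonal modifications. It covers every pattern that keeps the nonzero positions of $A$ and confines fill to a fixed graph distance. For the no-fill factorization IC(0) the bound has order $\omega^{1/4}w(A)$, and Theorem 4.1 shows that a uniform shift of this order always suffices. Theorem 5.1 derives the consequences for the PRCG method. The lower bounds are asymptotic in $\omega$, and their constants are very small. When fill is allowed, we do not claim that their exponents are optimal.

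## 2. The Incomplete Cholesky Factorization

The graph of a symmetric matrix $B=(b_{ij})$ has an edge $ij$ whenever $i\ne j$ and $b_{ij}\neq0$. The edge is called positive or negative according to the sign of $b_{ij}$. A *pattern* for $B$ is a symmetric set $S$ of index pairs that contains the diagonal and all nonzero positions of $B$. It has *radius* $s$ if the indices of each pair in $S$ are at distance at most $s$ in the graph.

The only pattern of radius one is that of IC(0). With the usual sum rule for levels of fill [14], the pattern of IC($\ell$) has radius $\ell+1$ in every ordering.

An *IC factor* of $B$ on $S$ is a lower triangular matrix $L=(l_{ij})$ that has positive diagonal, vanishes outside $S$, and satisfies $(LL^T)_{ij}=b_{ij}$ for $(i,j)\in S$. Equivalently,

$$l_{jj}^2=b_{jj}-\sum_{k<j}l_{jk}^2,\qquad l_{ij}l_{jj}=b_{ij}-\sum_{k<j}l_{ik}l_{jk}\quad(i>j,\ (i,j)\in S). \tag{2}$$

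The factor is thus unique if it exists, and $0<l_{jj}^2\le b_{jj}$. If it does not exist, the factorization *breaks down*. Changing the *ordering* means permuting the rows and columns of $B$ symmetrically.

Existence is unaffected by a positive symmetric diagonal scaling. Any variant that alters the pivots but keeps the second equation in (2) computes an IC factor of $B+D$ for some diagonal $D$. This includes shifting, pivot replacement, and diagonal compensation for fill dropped by position.

The first lemma shows that the factorization cannot benefit from cancellation along long cycles. The same effect underlies Kershaw's example, whose graph is a four-cycle with one positive edge.

**Lemma 2.1.** *Suppose that no positive edge of $B$ lies on a cycle of length at most $3s$, and that $B$ has an IC factor $L$ on a pattern $S$ of radius $s$. Then:*

(a) *for $i>j$ and $(i,j)\in S$,*

$$|l_{ij}|\,l_{jj}=|b_{ij}|+\sum_{k<j}|l_{ik}|\,|l_{jk}|; \tag{3}$$

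(b) *if the indices in a set $C$ are pairwise joined by negative edges, $b_{ii}\le\tau$ for $i\in C$, and $J$ is an index set disjoint from $C$, then*

$$\sum_{j\in J}\sum_{i\in C}|l_{ij}|\le\sqrt{\tau|C||J|}. \tag{4}$$

*Proof.* In a closed walk, the edges traversed an odd number of times form a subgraph with even degrees, hence an edge-disjoint union of cycles. A closed walk of length at most $3s$ therefore traverses each positive edge an even number of times.

For $(i,j)\in S$ with $i\ne j$, choose a path from $i$ to $j$ of length at most $s$. Put $\sigma_{ij}=(-1)^t$, where $t$ is the number of its positive edges. By the preceding observation, $\sigma_{ij}$ is independent of the path, and

$$\sigma_{ik}\sigma_{jk}=\sigma_{ij} \tag{5}$$

whenever $i,j,k$ are distinct and all three pairs belong to $S$. Also $b_{ij}=-\sigma_{ij}|b_{ij}|$.

We show by induction on $j$ that $l_{ij}=-\sigma_{ij}|l_{ij}|$ for $i>j$ and $(i,j)\in S$. By the induction hypothesis and (5), every nonzero product $l_{ik}l_{jk}$ in (2) has sign $\sigma_{ij}$. Hence

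$$l_{ij}l_{jj}=-\sigma_{ij}\Big(|b_{ij}|+\sum_{k<j}|l_{ik}||l_{jk}|\Big).$$

This completes the induction and proves (a).

For distinct $i,i'\in C$ we have $\sigma_{ii'}=1$. By (5), for fixed $j\in J$ the nonzero entries $l_{ij}$, $i\in C$, therefore have a common sign. Since $C\times C\subseteq S$,

$$\sum_{j\in J}\Big(\sum_{i\in C}|l_{ij}|\Big)^2\le\sum_{j=1}^n\Big(\sum_{i\in C}l_{ij}\Big)^2=\sum_{i,i'\in C}b_{ii'}\le\tau|C|.$$

The Cauchy–Schwarz inequality gives (b). $\square$

## 3. Breakdown Analysis

For an integer $s\ge1$, we define the quantities

$$p=3s,\qquad \theta=(4p)^{-p},\qquad a=16p\,\theta^{-2},\qquad d=4ap,$$

$$\gamma_1=\frac14,\qquad \gamma_s=\frac1{2(3s-1)^2}\quad(s\ge2).$$

They depend on $s$ alone. We first build a block of bounded norm that forces large diagonal entries when its layers are eliminated in order. We then glue copies of the block so that every ordering eliminates a substantial part of some copy in that order.

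The following known results will be needed.

**Lemma 3.1.** (a) [4] *For $q\ge3$ there is a $q$-regular graph on at most $4q^{p-1}$ vertices with no cycle of length at most $p$.*

(b) [9] *The edges of any $q$-regular bipartite graph, $q\geq 3$, can be given signs $\pm1$ so that the signed adjacency matrix has spectral norm at most $2\sqrt{q-1}$.*

(c) [10] *Let $Z$ be a function of $K$ independent random variables that changes by at most $q$ when one variable is changed. Then $\mathbb P(Z\le\mathbb EZ-t)\le\exp(-2t^2/(Kq^2))$ for $t>0$.*

Fix $q\ge3$. Let $\Gamma$ be a $q$-regular bipartite graph with classes $U_1,U_2$ of size $m$ and no cycle of length at most $p$. For $s=1$ we take the complete bipartite graph, so that $m=q$. For $s\ge2$ we take the bipartite double cover of the graph in Lemma 3.1(a), so that $m\le4q^{p-1}$. Choose signs $h_{xy}$ by Lemma 3.1(b). After reversing all signs if necessary, at least $qm/2$ edges are negative.

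The block is a symmetric matrix $G$ indexed by $pm$ *nodes* $(x,k)$. Here $1\le k\le p$ is the *layer*, with $x\in U_1$ for odd $k$ and $x\in U_2$ for even $k$. Its nonzero entries are as follows.

| Type | Pair of nodes | Condition | Entry |
|---|---|---|---|
| I | $(x,1),\ (y,2)$ | $xy$ an edge of $\Gamma$ | $h_{xy}/\sqrt q$ |
| II | $(x,k),\ (x,k+2)$ | $1\le k\le p-2$ | $-1$ |
| III | $(x,k),\ (y,k+1)$ | $2\le k\le p-1$, $xy$ a negative edge of $\Gamma$ | $-1/m$ |
| IV | $(x,p),\ (x',p)$ | $x\ne x'$ | $-1/m$ |

The positive entries keep the norm of the type I part bounded. During elimination, types II and III carry the negative entries of that part to the last layer, where (4) applies.

**Lemma 3.2.** *We have $\|G\|_2\le7$, and no positive edge of $G$ lies on a cycle of length at most $p$.*

*Proof.* The type I part has norm at most $2$. The remainder is symmetric with absolute row sums at most $2+2+1$.

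Consider a cycle through a positive edge. This edge must join nodes $(x,1)$ and $(y,2)$. If the cycle contains an edge of type IV, deleting these two edges leaves two paths, from layers $1$ and $2$ to layer $p$. An edge changes the layer by at most two, so the cycle has length at least

$$2+\lceil (p-1)/2\rceil+\lceil (p-2)/2\rceil=p+1.$$

Otherwise, project each node $(z,k)$ to $z$. Edges of type II collapse, and those of types I and III become edges of $\Gamma$. Only one edge of $G$ projects onto the positive edge $xy$. The rest of the cycle thus gives a walk from $x$ to $y$ in $\Gamma$ that avoids $xy$. Such a walk has length at least $p$, so the cycle again has length at least $p+1$. $\square$

The gluing adapts the probabilistic argument of Nešetřil and Rödl [12] for the ordering property of graphs. Here the number of copies through each index must be bounded independently of $m$. We therefore ask only for a fixed fraction of one copy to be correctly ordered. Put

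$$n_0=8p(ap^2m)^p.$$

**Lemma 3.3.** *There is a symmetric matrix $E$ with zero diagonal and of order $n$, $n_0/2\le n\le n_0$, such that:*

(a) *$\|E\|_2\le7d$, and each row has fewer than $dpm$ nonzeros;*

(b) *no positive edge of $E$ lies on a cycle of length at most $p$;*

(c) *for any disjoint sets $V_1,\dots,V_p$ of $n_0/(4p)$ indices each, there are a set $U\subseteq U_1\cup U_2$ spanning at least $\theta qm/4$ negative edges of $\Gamma$ and an injective map $\phi$ from the nodes $(x,k)$, $x\in U$, to indices, such that $\phi(x,k)\in V_k$ and $\phi$ identifies the corresponding principal submatrices of $G$ and $E$.*

*Proof.* Take $g=an_0/m$ copies of $G$. Give every node of every copy an independent, uniformly distributed label in $\{1,\dots,n_0\}$.

Fix disjoint sets $V_1,\dots,V_p$ of $n_0/(4p)$ labels each. In a given copy, call $x\in U_1\cup U_2$ *good* if each node $(x,k)$ has its label in $V_k$. These $2m$ events are independent, and both ends of an edge of $\Gamma$ are good with probability $\theta$.

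Let $Z$ count the negative edges with two good ends. Then $\mathbb EZ\ge\theta qm/2$, and changing the status of one vertex changes $Z$ by at most $q$. By Lemma 3.1(c),

$$\mathbb P(Z<\theta qm/4)\le\exp(-\theta^2m/16).$$

The probability that $Z<\theta qm/4$ in all $g$ copies is therefore at most $e^{-pn_0}$. There are at most $(p+1)^{n_0}$ choices of the sets, and $(p+1)e^{-p}<1/4$. Hence, with probability greater than $3/4$, every choice admits a copy with $Z\ge\theta qm/4$.

Next form the bipartite incidence multigraph of copies and labels, with one edge for each node. Call a cycle in it *short* if it passes through $k\le p$ copies; a double edge is the case $k=1$. Such a cycle is specified by $k$ distinct copies and an ordered pair of distinct nodes in each. It requires $k$ independent coincidences of labels. The expected number of short cycles is thus at most

$$\sum_{k=1}^p\Big(\frac{g(pm)^2}{n_0}\Big)^k\le p(ap^2m)^p=\frac{n_0}8.$$

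By Markov's inequality, with probability at least $1/2$ there are at most $n_0/4$ of them. Fix a labelling for which both events occur.

There are $apn_0$ nodes in total, so at most $n_0/4$ labels are used more than $d$ times. Delete these labels and one label from each short cycle, together with all nodes carrying them. At least $n_0/2$ labels remain, and they are the indices of $E$. Let $E$ be the sum of the remaining principal submatrices of the copies, placed according to their labels.

No short cycle survives. Hence the remaining nodes of a copy have distinct labels, and two copies share at most one label. So $E$ has zero diagonal, and its principal submatrix on the labels of a copy comes from that copy alone. Taking $U$ to be the set of good vertices proves (c).

Each index occurs in at most $d$ copies. This bounds the number of nonzeros per row and gives $|z^TEz|\le7d\|z\|_2^2$ for all $z$, which proves (a).

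Finally, take a cycle of length at most $p$ in the graph of $E$. Suppose that its two edges at some index $i$ come from different copies. The rest of the cycle connects these copies in the incidence graph without visiting $i$. Shortening this connection to a path and closing it through $i$ gives a short cycle, which is impossible. The cycle therefore lies in one copy, and Lemma 3.2 gives (b). $\square$

We can now prove the lower bound.

**Theorem 3.1.** *For every integer $s\ge1$ there are constants $c_s>0$ and $\omega_s$ with the following property. Let $\omega\ge\omega_s$ and $0<\lambda<\Lambda$. Then there is an SPD matrix $A$ with constant diagonal, at most $\omega$ nonzeros per row, and extreme eigenvalues $\lambda$ and $\Lambda$, such that the following holds for every real diagonal matrix $D$.*

*If $A+D$ has an IC factor in some ordering and on some pattern of radius $s$, then more than half of the diagonal entries of $A+D$ are at least*

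$$c_s\,\omega^{\gamma_s}(\Lambda-\lambda). \tag{6}$$

*For fixed $s$, the order of $A$ is $O(\omega^{3s})$.*

*Proof.* Choose

$$q=\Big\lfloor\frac{\omega}{dp}\Big\rfloor\quad(s=1),\qquad q=\Big\lfloor\Big(\frac{\omega}{4dp}\Big)^{1/(p-1)}\Big\rfloor\quad(s\ge2), \tag{7}$$

with $\omega_s$ large enough that $q\ge3$. In both cases $dpm\le\omega$.

Let $E$ be given by Lemma 3.3. It is nonzero and has trace zero. We can therefore choose $\alpha$ and $\beta>0$ so that $A=\alpha I+\beta E$ has extreme eigenvalues $\lambda$ and $\Lambda$. This matrix has the stated sparsity and order, and

$$\beta\ge\frac{\Lambda-\lambda}{14d}. \tag{8}$$

Suppose that $B=A+D$ has an IC factor $L$ on a pattern $S$ of radius $s$, and number the indices in the ordering used. By Lemma 3.3(b), Lemma 2.1 applies to $B$.

Let $\tau>0$ be the $\lceil n/2\rceil$-th smallest diagonal entry of $B$. At least $n_0/4$ indices satisfy $b_{ii}\le\tau$, and hence $l_{ii}\le\sqrt\tau$. List $n_0/4$ of them in increasing order and cut the list into consecutive sets $V_1,\dots,V_p$ of equal size. Take $U$ and $\phi$ from Lemma 3.3(c).

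Consider a negative edge $xy$ with $x\in U\cap U_1$ and $y\in U\cap U_2$. Put $i_k=\phi(x,k)$ for odd $k$ and $i_k=\phi(y,k)$ for even $k$. Then $i_1<\dots<i_p$. Applying (3) to the entries of types I and II gives

$$|l_{i_2i_1}|\ge\frac{\beta}{\sqrt{q\tau}},\qquad |l_{i_{k+2}i_k}|\ge\frac\beta{\sqrt\tau}\quad(1\le k\le p-2).$$

The position $(i_{k+2},i_{k+1})$ carries an entry of type III and so belongs to $S$. Keeping one term of the sum in (3), we get

$$|l_{i_{k+2}i_{k+1}}|\ge\frac{|l_{i_{k+2}i_k}|\,|l_{i_{k+1}i_k}|}{\sqrt\tau}\ge\frac\beta\tau\,|l_{i_{k+1}i_k}|.$$

It follows that

$$|l_{i_pi_{p-1}}|\ge\Big(\frac\beta\tau\Big)^{p-1}\sqrt{\frac\tau q}. \tag{9}$$

Let $C$ and $J$ be the parts of the image of $\phi$ that come from layers $p$ and $p-1$, respectively. Each has at most $m$ elements, and the indices in $C$ are pairwise joined by edges of type IV. Distinct negative edges give distinct positions $(i_p,i_{p-1})\in C\times J$. By (4) and (9),

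$$\frac{\theta qm}4\Big(\frac\beta\tau\Big)^{p-1}\sqrt{\frac\tau q}\le m\sqrt\tau,$$

that is,

$$\tau\ge\beta\Big(\frac{\theta\sqrt q}4\Big)^{1/(p-1)}.$$

By (7) and (8), $\tau$ is at least the quantity (6) for a suitable $c_s>0$. More than half of the diagonal entries of $B$ are at least $\tau$. $\square$

The matrix $A$ is fixed before the ordering, the pattern and $D$ are chosen. The theorem therefore also covers choices made during the elimination, such as diagonal pivoting. It does not cover methods that discard nonzero positions of $A$ or change the off-diagonal equations in (2).

## 4. Existence Analysis

We now show that the exponent $\gamma_1=1/4$ cannot be increased. Let $\|X\|_{(4)}=\|XX^T\|_F^{1/2}$ be the Schatten 4-norm, and let $\circ$ denote the entrywise product. Define the norm

$$N(X)=\max_W\|WX\|_{(4)},$$

where $W=\mathrm{diag}(w_i)$ ranges over nonnegative diagonal matrices with $\sum_iw_i^4=1$. We have $\|WX\|_{(4)}^4=\sum_{i,j}w_i^2w_j^2(XX^T)_{ij}^2$, and $(w_i^2)$ ranges over all nonnegative unit vectors. Hence

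$$N(X)^4=\|(XX^T)\circ(XX^T)\|_2. \tag{10}$$

Let $\Phi(X)$ be the lower triangular part of $X$ with its diagonal halved. Let $P_S(X)$ be $X$ with its entries outside $S$ set to zero. Part (b) of the next lemma rests on an elementary case of Macaev's theorem on triangular truncation [5], whose proof we include.

**Lemma 4.1.** *For $X,Y,Z\in\mathbb R^{n\times n}$:*

(a) $\max_{i,j}|x_{ij}|\le N(X)\le\|X\|_2$;

(b) $N(\Phi(X))\le\sqrt2\,N(X)$;

(c) *if $Z$ has at most $\omega$ nonzeros in each row and column, and $|z_{ij}|\le|(YY^T)_{ij}|$ for all $i,j$, then*

$$N(Z)\le\omega^{1/4}N(Y)^2,\qquad \|Z\|_2\le\omega^{1/2}N(Y)^2.$$

*Proof.* For the first inequality in (a), take $W$ to be a coordinate projection. The second follows from $\|WX\|_{(4)}\le\|W\|_{(4)}\|X\|_2$.

For (b), let $T$ be the lower triangular part of $X$, with or without the diagonal. Then $(TT^T)_{ij}=(XT^T)_{ij}$ for $i\ge j$. Since $TT^T$ is symmetric,

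$$\|T\|_{(4)}^4\le2\|XT^T\|_F^2=2\,\mathrm{tr}(X^TX\,T^TT)\le2\|X\|_{(4)}^2\|T\|_{(4)}^2.$$

Averaging the two choices of $T$ gives $\|\Phi(X)\|_{(4)}\le\sqrt2\|X\|_{(4)}$. Apply this to $WX$ and use $\Phi(WX)=W\Phi(X)$.

For (c), recall that the spectral norm is monotone on entrywise nonnegative matrices. Thus (10) gives $\|Z\circ Z\|_2\le N(Y)^4$. By the Cauchy–Schwarz inequality, $(ZZ^T)_{ij}^2\le\omega\sum_kz_{ik}^2z_{jk}^2$, and therefore

$$N(Z)^4\le\omega\|Z\circ Z\|_2^2\le\omega N(Y)^8.$$

For unit vectors $u,v$ we similarly have

$$|u^TZv|^2\le\Big(\sum_{z_{ij}\ne0}|u_i||v_j|\Big)\Big(\sum_{i,j}|u_i||v_j|z_{ij}^2\Big)\le\omega N(Y)^4.\qquad\square$$

The graph of $A$ has maximum degree at most $\omega-1$, so the greedy algorithm colours it with at most $\omega$ colours. A *multicolour ordering* numbers the classes of such a colouring one after another. We write $X\preceq Y$ if $Y-X$ is positive semidefinite.

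**Theorem 4.1.** *Let $A$ be SPD, and let $S$ be a pattern for $A$ with at most $\omega$ positions per row. Suppose that $\nu\ge0$ satisfies*

$$\mu:=\nu+\tfrac12\big(\lambda_{\max}(A)+\lambda_{\min}(A)\big)\ge2\sqrt2\,\omega^{1/4}w(A). \tag{11}$$

*Then in every ordering $A(\nu)$ has an IC factor $L$ on $S$, and $M(\nu)=LL^T$ satisfies $M(\nu)\succeq\frac23A(\nu)$. In a multicolour ordering it also satisfies $M(\nu)\preceq2A(\nu)$.*

*Proof.* Write $A(\nu)=\mu(I+F)$. By (11),

$$\delta:=\|F\|_2\le\frac1{4\sqrt2\,\omega^{1/4}}<\frac3{16},\qquad\text{so}\qquad A(\nu)\succeq\tfrac{13}{16}\mu I. \tag{12}$$

Put $\rho=\frac12\omega^{-1/4}$. Consider the compact convex set of lower triangular matrices $Y$ that vanish outside $S$ and satisfy $N(Y)\le\rho$. By Lemma 4.1, the continuous map

$$Y\longmapsto\Phi(F)-\Phi\big(P_S(YY^T)\big)$$

sends this set into itself, because $\sqrt2\delta+\omega^{1/4}\rho^2\le\rho$. Let $Y$ be a fixed point, which exists by Brouwer's theorem.

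Then $|y_{ii}|\le1/2$ and $Y+Y^T=F-P_S(YY^T)$. Hence $L=\sqrt\mu\,(I+Y)$ has positive diagonal, and

$$LL^T=A(\nu)+\mu\big(YY^T-P_S(YY^T)\big). \tag{13}$$

So $L$ is the IC factor. Lemma 4.1(c) gives $\|P_S(YY^T)\|_2\le1/4$. By (12) and (13), $M(\nu)\succeq\frac9{13}A(\nu)\succeq\frac23A(\nu)$.

In a multicolour ordering, the diagonal blocks of $F$ are diagonal matrices. Bisect the list of colours repeatedly, as in the standard dyadic estimate for triangular truncation (cf. [13]). This splits the strictly lower triangular part of $F$ into at most $\lceil\log_2\omega\rceil$ matrices. Each consists of submatrices of $F$ on disjoint sets of rows and disjoint sets of columns, and so has norm at most $\delta$. Since $\frac32+t\le2\sqrt2\cdot2^{t/4}$ for $t\ge0$,

$$\|\Phi(F)\|_2\le\big(\tfrac32+\log_2\omega\big)\delta\le\tfrac12.$$

The fixed point equation and Lemma 4.1(c) now give $\|Y\|_2\le3/4$. By (12) and (13),

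$$M(\nu)\preceq A(\nu)+\big(\tfrac9{16}+\tfrac14\big)\mu I\preceq2A(\nu).\qquad\square$$

Theorems 3.1 and 4.1 have the following consequence for unshifted matrices.

**Corollary 4.1.** *For every $s\ge1$ and all sufficiently large $\omega$, there is an SPD matrix with at most $\omega$ nonzeros per row and condition number $1+3c_s^{-1}\omega^{-\gamma_s}$ whose IC factorization breaks down in every ordering, on every pattern of radius $s$.*

*Conversely, if an SPD matrix has at most $\omega$ nonzeros per row and condition number at most $1+\frac13\omega^{-1/4}$, then its IC(0) factor exists in every ordering.*

*Proof.* Let $\omega\ge\omega_s$ and $c_s\omega^{\gamma_s}\ge3$. In Theorem 3.1 take $D=0$, $\lambda=1$ and $\Lambda=1+3c_s^{-1}\omega^{-\gamma_s}$. The quantity (6) equals $3$, whereas the diagonal entries are at most $\Lambda\le2$. For the converse, (11) holds with $\nu=0$. $\square$

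## 5. The Preconditioned RCG Method

The PRCG method [2, Method 4.1] obtains $x^{(k+1)}$ by applying one or more CG steps, with preconditioner $M(\nu)$ and starting vector $x^{(k)}$, to

$$A(\nu)x=\nu x^{(k)}+b.$$

Here $M(\nu)=LL^T$, where $L$ is an IC factor of $A(\nu)$. Let $x^*$ solve (1), and write

$$e^{(k)}=x^*-x^{(k)},\qquad r^{(k)}=Ae^{(k)},\qquad u^{(k)}=x^{(k+1)}-x^{(k)}.$$

The correction $u^{(k)}$ is the $A(\nu)$-orthogonal projection of $A(\nu)^{-1}r^{(k)}$ onto a Krylov space containing $M(\nu)^{-1}r^{(k)}$. Therefore $\|u^{(k)}\|_{A(\nu)}^2=(u^{(k)})^Tr^{(k)}$, and

$$\|e^{(k)}\|_A^2-\|e^{(k+1)}\|_A^2=\|u^{(k)}\|_A^2+2\nu\|u^{(k)}\|_2^2. \tag{14}$$

This identity holds for any number of inner steps. It converts bounds on the shift into bounds on the number of outer steps.

**Theorem 5.1.** (a) *Let $s\ge1$, $\kappa\ge2$, $\omega\ge\omega_s$ and $c_s\omega^{\gamma_s}\ge4$. There is an SPD matrix $A$ with at most $\omega$ nonzeros per row and $\kappa_2(A)=\kappa$, and for each $b$ there is a starting vector, such that the PRCG method needs at least*

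$$\tfrac18c_s\,\omega^{\gamma_s}\kappa$$

*outer steps to halve any of $\|e^{(0)}\|_A$, $\|e^{(0)}\|_2$ and $\|r^{(0)}\|_2$. This holds for every ordering, every pattern of radius $s$, every shift for which the IC factor exists, and all numbers of inner steps.*

(b) *Let $A$ be any SPD matrix with at most $\omega$ nonzeros per row. With a multicolour ordering, the shift $\nu=3\omega^{1/4}\lambda_{\max}(A)$ and the IC(0) preconditioner, the method is well defined. For any positive number of inner steps,*

$$\|e^{(k+1)}\|_A^2\le\Big(1-\frac3{16\,\omega^{1/4}\kappa_2(A)}\Big)\|e^{(k)}\|_A^2.$$

*Proof.* For (a), take $A$ from Theorem 3.1 with $\lambda=1$ and $\Lambda=\kappa$. Its diagonal entries are at most $\kappa$, so existence of the factor requires

$$\nu\ge c_s\omega^{\gamma_s}(\kappa-1)-\kappa\ge\tfrac14c_s\omega^{\gamma_s}\kappa.$$

Choose $e^{(0)}=v$, a unit eigenvector for the eigenvalue $1$. If one of the three norms is halved after $K$ steps, then $|v^Te^{(K)}|\le1/2$, and so $\sum_{k<K}v^Tu^{(k)}\ge1/2$. Summing (14) and using the Cauchy–Schwarz inequality gives

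$$1\ge2\nu\sum_{k<K}\|u^{(k)}\|_2^2\ge\frac{\nu}{2K}.$$

Thus $K\ge\nu/2$, which proves (a).

For (b), Theorem 4.1 shows that the factor exists and that the eigenvalues of $M(\nu)^{-1}A(\nu)$ lie in $[\frac12,\frac32]$. The correction $M(\nu)^{-1}r^{(k)}$ therefore already halves the inner error in the $A(\nu)$-norm, and the projection $u^{(k)}$ does at least as well. By orthogonality,

$$\|u^{(k)}\|_{A(\nu)}^2\ge\frac34\,(r^{(k)})^TA(\nu)^{-1}r^{(k)}\ge\frac34\cdot\frac{\lambda_{\min}(A)}{\nu+\lambda_{\min}(A)}\,\|e^{(k)}\|_A^2.$$

The right-hand side of (14) is at least $\|u^{(k)}\|_{A(\nu)}^2$, and $\nu+\lambda_{\min}(A)\le4\omega^{1/4}\lambda_{\max}(A)$. This proves (b). $\square$

For IC(0), large $\omega$ and $\kappa\ge2$, the two parts agree up to an absolute constant. With the ordering, the shift and the inner stopping rule all chosen optimally, the worst-case number of outer steps needed to halve the $A$-norm of the error is $\Theta(\omega^{1/4}\kappa)$. On the same class of matrices, steepest descent needs $O(\kappa)$ steps and unpreconditioned CG needs $O(\sqrt\kappa)$ steps [14]. Thus, at any fixed level of fill, no tuning of these parameters gives the IC-preconditioned method of [2] a worst-case bound that depends on the condition number alone.
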